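\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Overloaded Community Bail Funds:\\ Forgetting and Lock-In of the Initial Capital}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A community bail fund that posts every bail it can afford is a loss system whose capacity is fed by donations and eroded by poundage. We ask whether the number of defendants that a large fund keeps out of jail in the long run can depend on its initial capital. We study the blocking model of Zhang and Pender in overload, with exponential trial times, for two classes of funds. In the first class, requests have a nonincreasing density and all amounts have finite variance. In the second, amounts come from a finite integer schedule and each bail is refunded or forfeited in full. We prove a fluid limit for the open cases, in which the money on deposit always forgets the initial capital. The open cases also forget it in the first class, and in the second class when there are at most two bail amounts. The number two is sharp. For every forfeiture probability in $(0,1)$ and every $R$, we construct a fund with three bail amounts that ends up serving at least $R$ times as many defendants when it starts rich as when it starts poor. In the stochastic system, this gap lasts for a time exponential in the volume. With more amounts and a small forfeiture probability, the fluid limit can have arbitrarily many stable regimes, or oscillate forever. These examples use no admission control, but they do use widely separated request rates.
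\end{abstract}

\section{Introduction}

\subsection{Background: Dollars and Defendants}

A community bail fund (CBF) deposits donated money with a court so that a defendant can wait for trial at home. When the case ends, the court keeps a fraction of the deposit, called the poundage, and the fund uses the rest again. Gunluk, Zhang and Pender \cite{GZP} introduced a stochastic model of this cycle. Zhang and Pender \cite{ZP} proved fluid limits and ordering results for the cash balance in several versions of it. One version is the \emph{blocking model}, in which a request is accepted exactly when the fund can pay it in full.

The results in \cite{ZP} concern dollars, whereas a fund is judged by the people it releases. The two measures can differ greatly, because the same money pays for one large bail or many small ones. This leads to our question.

\begin{quote}
Two large funds face the same donors, defendants and courts, and both follow the blocking rule. They differ only in their initial capital. Long after that capital is spent, do they serve the same number of people?
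\end{quote}

One would expect so. Poundage destroys the initial capital at an exponential rate, and the two funds end up with the same amount of money on deposit. We prove that the answer is yes for exponential requests, as in \cite{ZP}, and for much more. We also prove that it can be no, by an arbitrarily large factor, as soon as the court uses three bail amounts.

\subsection{Connection to Loss Networks}

Without donations and poundage, the blocking model is a multirate Erlang link with no admission control. That system is reversible and has a product-form stationary law, see the survey \cite{ZZ}. Donations and poundage destroy this structure in general. Wang and Chakraborty \cite{WC} recently described fluid limits of loss queues with general service times through a reflection map with memory. Their customers all have the same size, so dollars and defendants coincide. For unequal sizes, the standard tool is the averaging principle of Hunt and Kurtz \cite{HK}, and our fluid limit follows their occupation-measure method.

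The closest earlier work is by Bean, Gibbens and Zachary \cite{BGZ}, who give an example of bistability for a single resource under admission control. Bistability also arises from alternative routing \cite{GHK} and from customers who move among many nodes \cite{AFRT}. Perry and Whitt \cite{PW} show that an overload control can make a fluid limit oscillate. The funds below have one resource, no routing, no control, and the same holding-time law for all customers. We know of no earlier example of multistability or oscillation under these restrictions.

We borrow two further ideas. That an order-preserving map which conserves an integral is nonexpansive was observed by Crandall and Tartar \cite{CT}. Producing complicated behavior by embedding a prescribed vector field in a restricted class of models is an idea of Smale \cite{Sm}.

\section{Constructing a Stochastic Model for the Caseload}

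\subsection{The Blocking Model and Its Scaling}

Donations $d_i>0$ and bail requests $b_j>0$ arrive as Poisson processes with rates $\eta\lambda_d$ and $\eta\lambda_b$, where $\eta$ measures the volume. Their means are $d^*$ and $b^*$. Let $X^\eta(t)$ be the cash on hand. A request $b_j$ that arrives at time $t$ is accepted if and only if $b_j\le X^\eta(t-)$. Its case then stays open for an exponential time with mean one, after which the fund receives $(1-p_j)b_j$. The poundage rates $p_j\in[0,1]$ have mean $p$, and we write $r=1-p$. All of these sequences are i.i.d.\ and mutually independent. The fund starts with cash $\lfloor \eta M_0\rfloor$ and no open cases.

Our object of study is the \emph{caseload} and its total mass,
\[
n^\eta(t)=\frac1\eta\sum_{j\text{ open at }t}\delta_{b_j},\qquad N^\eta(t)=\langle n^\eta(t),1\rangle .
\]
Thus $\eta N^\eta(t)$ defendants are free on the fund's bail at time $t$. Throughout the paper, we assume that the fund is \emph{overloaded}:
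\begin{equation}\label{eq:overload}
\theta:=p\lambda_b b^*-\lambda_d d^*>0 .
\end{equation}
We also assume that it belongs to one of the following two classes.

\begin{definition}
In a \emph{monotone fund}, requests have a nonincreasing density on $(0,\infty)$, requests and donations have finite second moments, and the poundage law is arbitrary. The cash takes values in $E=[0,\infty)$.

In a \emph{schedule fund}, requests and donations take finitely many positive integer values whose overall greatest common divisor is one, and $p_j\in\{0,1\}$. Here $p$ is the probability of forfeiture, and $E=\mathbb Z_+$.
\end{definition}

\paragraph{Remark.} The scaled blocking process in \cite{ZP} compares the scaled balance $X^\eta/\eta$ with the unscaled request, so it accepts $b_j$ only when the cash is at least $\eta b_j$. We keep the rule of their unscaled model for every $\eta$. For this reason, our fluid limit differs from their distributed delay equation.

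\subsection{Overview of the Results}

Theorem \ref{thm:fluid} gives the fluid limit of the caseload. Theorem \ref{thm:forget} shows that monotone funds, and schedule funds with at most two bail amounts, forget $M_0$. Our main result, Theorem \ref{thm:lock}, shows that a schedule fund with three amounts need not. Theorem \ref{thm:osc} gives schedule funds with many stable regimes or with perpetual oscillation.

\subsection{Notation}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$\mu$ & request intensity, $\lambda_b\,\mathrm{Law}(b_j)$\\ \hline
$\|\alpha\|$ & dollar norm of a signed measure, $\int y\,|\alpha|(dy)$\\ \hline
$\K$ & fluid caseloads, $\{n:0\le n\le\mu\}$, a complete space under $\|\cdot\|$\\ \hline
$\nu_n$ & inflow intensity, $\lambda_d\,\mathrm{Law}(d_i)+\int \mathrm{Law}((1-p_j)b)\,n(db)$\\ \hline
$N$ & number of open cases, $\langle n,1\rangle$\\ \hline
$W$ & long-run money on deposit, $\lambda_d d^*/p$\\ \hline
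\end{tabular}
\end{center}
For a schedule fund, we use $b_1<b_2<\cdots$ from now on for the distinct bail amounts, and we write $n_j=n\{b_j\}$.

\section{Fluid Limit of the Caseload}\label{sec:fluid}

\subsection{The Cash Process at a Fixed Caseload}

Once the initial capital is spent, the cash is of order one and moves $\eta$ times faster than the caseload. If we freeze the caseload at $n$, the cash has generator
\[
L_nh(x)=\int\big(h(x+y)-h(x)\big)\nu_n(dy)+\int_{b\le x}\big(h(x-b)-h(x)\big)\mu(db).
\]
For $n\in\K$, the overload condition gives $\|\nu_n\|=\lambda_dd^*+r\|n\|\le\|\mu\|-\theta$.

\begin{lemma}\label{lem:fast}
For each $n\in\K$, the generator $L_n$ has a unique invariant probability $\pi_n$ on $E$. The acceptance intensity $A(n)(db):=\pi_n[b,\infty)\,\mu(db)$ satisfies
\begin{equation}\label{eq:cons}
\|A(n)\|=\lambda_dd^*+r\|n\|.
\end{equation}
In a monotone fund, $\|A(n)-A(n')\|\le r\|n-n'\|$. In a schedule fund, $\pi_n$ has an exponential moment and $A$ is smooth on $\K$.
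\end{lemma}
\begin{proof}
See Appendix \ref{app:fast}.
\end{proof}

\subsection{Convergence to the Fluid Limit}

We define the \emph{fluid solution} $(m,n)$ from an initial state in $[0,\infty)\times\K$ in two phases. Until the time $\tau\le m(0)/\theta$ at which $m$ reaches zero,
\[
\dot n=\mu-n,\qquad \dot m=\lambda_dd^*+r\|n\|-\|\mu\|.
\]
After time $\tau$, we set $m=0$ and
\begin{equation}\label{eq:ode}
\dot n=A(n)-n .
\end{equation}
Since $A:\K\to\K$ is Lipschitz, Picard iteration in the variation-of-constants formula gives a unique solution in $\K$.

\begin{theorem}[Fluid Limit]\label{thm:fluid}
Consider an overloaded monotone or schedule fund, and let $(m,n)$ be the fluid solution from $(M_0,0)$. For every $T$ and every bounded continuous $g$, as $\eta\to\infty$,
\[
\sup_{t\le T}\Big(\big|X^\eta(t)/\eta-m(t)\big|+\big|\langle n^\eta(t)-n(t),g\rangle\big|\Big)\overset{P}{\to}0 .
\]
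\end{theorem}
\begin{proof}
See Appendix \ref{app:fluid}.
\end{proof}

\subsection{Steady State Behavior of the Money}

The limiting balance $m$ is the positive part of the infinite acceptance fluid limit of \cite{ZP}. By \eqref{eq:cons} and \eqref{eq:ode}, the money on deposit satisfies
\begin{equation}\label{eq:money}
\frac{d}{dt}\|n\|=p\,(W-\|n\|),\qquad t>\tau .
\end{equation}
Hence $\|n(t)\|\to W$ for every $M_0$. Any lasting effect of the initial capital must lie in how this money is divided among defendants.

\subsection{Stable Regimes and Their Lifetime}

\begin{definition}
A \emph{trap} of a schedule fund is a nonempty set
\[
\Cc=\{n\ge0:\ \ell_i(n)\le\beta_i\text{ for all }i\}\subset\K,
\]
given by finitely many linear forms, such that $\ell_i(A(n)-n)<0$ whenever $n\in\Cc$ and $\ell_i(n)=\beta_i$.
\end{definition}

A trap is what we mean by a stable regime. A solution of \eqref{eq:ode} that starts in a trap satisfies $\ell_i(n)<\beta_i$ at all later times. Since a trap is compact and convex, it contains an equilibrium by Brouwer's theorem.

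\begin{proposition}\label{prop:persist}
Suppose that the fluid solution of a schedule fund from $(M_0,0)$ lies in a trap $\Cc$ at some time $T\ge\tau$. Then there is $\gamma>0$ such that
\[
\P\big(n^\eta(t)\in\Cc\text{ for all }t\in[T+2,e^{\gamma\eta}]\big)\to1\qquad\text{as }\eta\to\infty .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:persist}.
\end{proof}

\section{Funds That Forget Their Initial Capital}

We begin with a comparison that is special to two bail amounts.

\begin{lemma}\label{lem:two}
In a schedule fund with two bail amounts, $A_2$ is nondecreasing in $n_1$, and $A_1$ is nondecreasing in $n_2$.
\end{lemma}
\begin{proof}
Start two frozen cash processes $X$ and $X'$ at zero. Give them the same requests and inflows, and give $X'$ an extra Poisson stream of inflows of size $b_1$. Let $Y_1,Y_2$ and $Y_1',Y_2'$ count their acceptances of each amount, and set
\[
i=\#\{\text{extra inflows}\}+Y_1-Y_1',\qquad j=Y_2'-Y_2 .
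\]
Then $X'-X=ib_1-jb_2$. We claim that $i,j\ge0$ at all times.

The integer $i$ decreases only when $X'$ accepts a request that $X$ cannot afford. At such a time $ib_1>jb_2\ge0$, so $i\ge1$ before the jump. Likewise, $j$ decreases only when $X>X'$, and then $jb_2>ib_1\ge0$, so $j\ge1$. This proves the claim.

Thus $Y_2'\ge Y_2$. Dividing by time and using the ergodic theorem gives the first assertion. The argument does not use $b_1<b_2$, so it also gives the second.
\end{proof}

\begin{theorem}[Forgetting and Ordering]\label{thm:forget}
Consider an overloaded monotone fund, or an overloaded schedule fund with at most two bail amounts. Then \eqref{eq:ode} has a unique equilibrium $n^*\in\K$, and for every $M_0$,
\[
\|n(t)-n^*\|\le e^{-p(t-\tau)}\|n(\tau)-n^*\|,\qquad t\ge\tau .
\]
In particular, $N(t)\to\langle n^*,1\rangle$. Moreover, for each $t$ the measure $n(t)$ is nondecreasing in $M_0$.
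\end{theorem}
\begin{proof}
We first show that the difference $\Delta$ of two solutions of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:contr}
\|\Delta(t)\|\le e^{-pt}\|\Delta(0)\|.
\end{equation}
In a monotone fund, Lemma \ref{lem:fast} gives $e^t\|\Delta(t)\|\le\|\Delta(0)\|+r\int_0^te^u\|\Delta(u)\|du$, and Gronwall's lemma applies. With one bail amount, \eqref{eq:contr} follows from \eqref{eq:money}.

With two amounts, $\dot\Delta=(J(t)-I)\Delta$, where $J(t)$ is the Jacobian of $A$ averaged over the segment between the two solutions. Its off-diagonal entries are nonnegative by Lemma \ref{lem:two}, and $(b_1,b_2)J(t)=r\,(b_1,b_2)$ by \eqref{eq:cons}. The fundamental matrix therefore has nonnegative entries and multiplies the row vector $(b_1,b_2)$ by $e^{-pt}$. This gives \eqref{eq:contr}.

Banach's fixed point theorem, applied to the commuting maps of the flow, now gives $n^*$ and the stated bound. The total masses converge because all the measures are dominated by $\mu$.

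Finally, let $M_0\le M_0'$. For $t\le\tau'$ we have $n(t)\le(1-e^{-t})\mu=n'(t)$. For $t\ge\tau'$, equations \eqref{eq:contr} and \eqref{eq:money} give
\[
\|n'(t)-n(t)\|\le e^{-p(t-\tau')}\big(\|n'(\tau')\|-\|n(\tau')\|\big)=\|n'(t)\|-\|n(t)\|.
\]
This forces $n'(t)\ge n(t)$.
\end{proof}

\section{Lock-In with Three Bail Amounts}\label{sec:lock}

In this section, we build a fund that remembers its initial capital. There are three steps.
\begin{enumerate}
\item We show that steeply increasing request rates make the fund spend each inflow like a cashier who makes change greedily (Section \ref{sec:change}).
\item We choose amounts for which a shortage of change sustains itself (Section \ref{sec:constr}).
\item We show that a large initial capital leaves such a shortage behind (Section \ref{sec:windfall}).
\end{enumerate}

\subsection{Making Change}\label{sec:change}

Fix the donations and the bail amounts of a schedule fund, write $B=b_1$, and take
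\begin{equation}\label{eq:rates}
\mu\{b_j\}=\Gamma^{\,j+4}.
\end{equation}
The fund is overloaded when $\Gamma$ is large. Constants in $O(\cdot)$ never depend on $\Gamma$, $n$ or $M_0$.

The \emph{payout} from cash $x$ is obtained by accepting requests, with no inflow, until the cash is below $B$. Each step chooses an affordable amount $b_j$ with probability proportional to $\Gamma^j$. Let $U$ be the remaining cash, which we call the \emph{change}, and let $Y_j$ be the number of acceptances of $b_j$. For fixed $x$, with probability $1-O(1/\Gamma)$ the payout is \emph{greedy}, meaning that every step takes the largest affordable amount.

\begin{lemma}\label{lem:payout}
Fix $C_0$, a function $f$ on $\{0,\dots,B-1\}$, and numbers $g_j$. Uniformly over $n\in\K$ with $\|n\|\le C_0\Gamma^2$, we have $\pi_n[B,\infty)=O(\Gamma^{-3})$ and
\begin{equation}\label{eq:payout}
\sum_jg_jA_j(n)=\sum_{u<B}\pi_n(u)\sum_y\nu_n\{y\}\,\E_{u+y}\Big[f(U)-f(u)+\sum_jg_jY_j\Big]+O(1/\Gamma).
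\end{equation}
For $\|n\|\le C_0$, the same formula holds with the greedy payout in place of the random one.
\end{lemma}
\begin{proof}
Let $\Phi(x)=\E_x[f(U)+\sum_jg_jY_j]$. Then $\Phi=f$ below $B$, and $\Phi(x)=O(1+x)$. Conditioning on the first step gives
\[
\sum_{b_j\le x}\mu\{b_j\}\big(\Phi(x-b_j)-\Phi(x)+g_j\big)=0.
\]
Hence the identity $\pi_n(L_n\Phi)=0$ reads
\[
\sum_jg_jA_j(n)=\sum_x\pi_n(x)\sum_y\nu_n\{y\}\big(\Phi(x+y)-\Phi(x)\big).
\]
The terms with $x\ge B$ sum to $O(\Gamma^2\chi)$, where $\chi=\sum_{x\ge B}x\,\pi_n(x)$. Since $(x-b)^2-x^2\le-x$ for $1\le b\le x$, stationarity applied to $x^2$ gives $\Gamma^5\chi\le O(\Gamma^2)(1+\chi)$. So $\chi=O(\Gamma^{-3})$, which proves the first two claims. For bounded $n$, the mass of $\nu_n$ is bounded, so passing to the greedy payout costs $O(1/\Gamma)$.
\end{proof}

\subsection{Construction of the Fund}\label{sec:constr}

Fix $p\in(0,1)$ and $R>1$. Choose an integer $c$ with $cr\ge4$, and set
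\[
\xi_+=2^{-c-2},\qquad \kappa=\xi_+/2,\qquad \xi_-=\kappa/(2c),\qquad \sigma=1+\kappa .
\]
Choose an integer $K\ge2R/(p\xi_+)$, then a large integer $B>c$, and finally a large $\Gamma$. The bail amounts are
\[
b_1=B,\qquad b_2=B+c,\qquad b_3=Kb_2+B+1,
\]
with the request rates \eqref{eq:rates}. Donations of size $1$ have intensity $\sigma$, and donations of size $D=b_3-1$ have intensity $1$. Starting from change $u<B$, the greedy payouts are as follows.

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
inflow & rate & case & bails posted & new change\\ \hline\hline
$1$ & $\sigma$ & $u<B-1$ & none & $u+1$\\
 & & $u=B-1$ & $b_1$ & $0$\\ \hline
$D$ & $1$ & $u\ge1$ & $b_3$ & $u-1$\\
 & & $u=0$ & $K$ of $b_2$, one of $b_1$ & $0$\\ \hline
$b_1$ & $rn_1$ & $u\ge c$ & $b_2$ & $u-c$\\
 & & $u<c$ & $b_1$ & $u$\\ \hline
$b_2$ & $rn_2$ & any $u$ & $b_2$ & $u$\\ \hline
$b_3$ & $rn_3$ & any $u$ & $b_3$ & $u$\\ \hline
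\end{tabular}
\end{center}

The table shows the mechanism. A large donation releases one defendant if there is change on hand, and $K+1$ defendants if there is none. In the second case it also opens a case of size $b_1$. The refund of that case later absorbs $c$ units of change, which renews the shortage. When few such cases are open, the small donations keep the fund supplied with change.

\begin{lemma}\label{lem:low}
If $B$ and then $\Gamma$ are large enough, the set
\[
\Cc_-=\{n\ge0:\ n_1\le\xi_-,\ N\le2/p,\ \|n\|\le W+1\}
\]
is a trap. Moreover, whenever $\|n\|\le W+1$, equation \eqref{eq:ode} gives
\begin{equation}\label{eq:NK}
\frac{d}{dt}(N-Kn_1)\ge\frac13-p\,(N-Kn_1).
\end{equation}
\end{lemma}
\begin{proof}
Let $\|n\|\le W+1$, and write $\pi=\pi_n$ and $\omega=\sigma\pi(B-1)$. Lemma \ref{lem:payout} with $f=0$ and the table give
\begin{equation}\label{eq:Nn}
\dot N=1+\omega+K\pi(0)-pN+O(1/\Gamma),\qquad \dot n_1\le\omega+\pi(0)-pn_1+O(1/\Gamma).
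\end{equation}
With $f(u)=u$ and $g=0$, they give $B\omega\le\sigma+O(1/\Gamma)$. So $\omega\le2/B$ for large $\Gamma$. If $B>4K$, then \eqref{eq:NK} follows from \eqref{eq:Nn}.

The function $\sigma(z-1)+(z^{-1}-1)+\xi_-(z^{-c}-1)$ vanishes at $z=1$, where its derivative is $\kappa/2>0$. Fix $z\in(0,1)$ at which it is negative. This choice does not depend on $B$.

Suppose that $n_1\le\xi_-$, and apply Lemma \ref{lem:payout} with $f(u)=z^u$ and $g=0$. The sum over $y$ equals $-\sigma(1-z)$ at $u=0$. It is negative for $0<u<B-1$, and it is at most $\sigma$ at $u=B-1$. Hence $\sigma(1-z)\pi(0)\le\omega+O(1/\Gamma)$, and for large $\Gamma$,
\[
\omega+K\pi(0)\le\frac{5K}{B(1-z)}.
\]
Choose $B$ so that the right side is less than $p\xi_-$. On $\Cc_-$, equation \eqref{eq:Nn} then gives $\dot n_1<0$ when $n_1=\xi_-$, and $\dot N<0$ when $N=2/p$. The face $\|n\|=W+1$ is covered by \eqref{eq:money}.
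\end{proof}

\subsection{The Effect of a Large Initial Capital}\label{sec:windfall}

A fund with a large initial capital accepts everyone for a while. Its caseload then becomes so large that non-greedy payouts matter. The next two lemmas control the way back to bounded caseloads. They use the condition
\begin{equation}\label{eq:cone}
n_2\le\Gamma^{1/2}\,(1+n_3/\Gamma).
\end{equation}

\begin{lemma}\label{lem:cone}
If $\Gamma$ is large enough, then for every $M_0$ the fluid solution from $(M_0,0)$ satisfies \eqref{eq:cone} at all times $t\ge\tau$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:cone}.
\end{proof}

\begin{lemma}\label{lem:barrier}
If $\Gamma$ is large enough, then $A_1(n)>\xi_+$ for every $n\in\K$ that satisfies $n_1=\xi_+$ and \eqref{eq:cone}.
\end{lemma}
\begin{proof}
See Appendix \ref{app:barrier}.
\end{proof}

\begin{theorem}[Lock-In]\label{thm:lock}
Let $p\in(0,1)$ and $R>1$. There is an overloaded schedule fund with forfeiture probability $p$, three bail amounts and two donation amounts, and there are constants $0<M_-<M_+$, such that for all sufficiently large $t$,
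\[
N(t)\le 2/p\quad\text{if }M_0\le M_-,\qquad\qquad N(t)\ge 2R/p\quad\text{if }M_0\ge M_+ .
\]
In both cases, $m(t)=0$ eventually and $\|n(t)\|\to W$. For each such $M_0$, there are $T,\gamma>0$ such that, with probability tending to one as $\eta\to\infty$, the process $N^\eta(t)$ obeys the same bound for all $t\in[T,e^{\gamma\eta}]$.
\end{theorem}
\begin{proof}
Take the fund of Section \ref{sec:constr}. We have $n(\tau)=(1-e^{-\tau})\mu$ and $M_0/\|\mu\|\le\tau\le M_0/\theta$. So $n(\tau)\in\Cc_-$ when $M_0$ is small, and Lemma \ref{lem:low} gives the first bound.

When $M_0$ is large, $n_1(\tau)>\xi_+$. By Lemmas \ref{lem:cone} and \ref{lem:barrier}, $\dot n_1>0$ at any later time at which $n_1=\xi_+$. Hence $n_1(t)>\xi_+$ for all $t\ge\tau$. By \eqref{eq:money} and then \eqref{eq:NK}, the solution enters
\[
\Cc_+=\{n\ge0:\ n_1\ge\xi_+,\ N\ge Kn_1,\ \|n\|\le W+1\}.
\]
Condition \eqref{eq:cone} holds on this bounded set when $\Gamma$ is large. So $\Cc_+$ is a trap, by Lemma \ref{lem:barrier}, \eqref{eq:NK} and \eqref{eq:money}. On $\Cc_+$ we have $N\ge K\xi_+\ge2R/p$.

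The remaining claims follow from \eqref{eq:money} and Proposition \ref{prop:persist}.
\end{proof}

\paragraph{Remark.} The fluid number of releases during $[0,t]$ is $N(t)+\int_0^tN(u)\,du$. The long-run release rates of the two funds therefore also differ by a factor of at least $R$.

\section{Many Regimes and Oscillation}\label{sec:osc}

With a longer schedule, the digits of the change can count recent refunds of several kinds. A large donation can then respond to these counts in any prescribed way.

\begin{proposition}\label{prop:embed}
Let $S:\mathbb R_+^k\to[0,1]^k$ be continuous, and let $\epsilon\in(0,1)$. For every sufficiently small $p>0$, there are an overloaded schedule fund with forfeiture probability $p$, disjoint sets $\B_1,\dots,\B_k$ of bail amounts, and a trap $\Cc\ni0$ with the following properties. The vector $w=(n(\B_1),\dots,n(\B_k))$ maps $\Cc$ onto $[0,2]^k$, and on $\Cc$, equation \eqref{eq:ode} gives
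\[
\big|\dot w_i-p\,(S_i(w)-w_i)\big|<p\,\epsilon,\qquad i=1,\dots,k .
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:embed}.
\end{proof}

\begin{theorem}[Many Regimes and Oscillation]\label{thm:osc}
\leavevmode
\begin{enumerate}
\item[(a)] For every integer $q\ge1$ and every sufficiently small forfeiture probability, some overloaded schedule fund has $q$ disjoint traps.
\item[(b)] For every sufficiently small forfeiture probability, there are an overloaded schedule fund and a set $\B_1$ of its bail amounts such that the fluid solution with $M_0=0$ satisfies
\[
\liminf_{t\to\infty}n(t)(\B_1)\le0.3,\qquad \limsup_{t\to\infty}n(t)(\B_1)\ge0.7 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), take $k=1$, $z_j=j/(q+1)$ for $1\le j\le q$, and $\epsilon=1/(3q+3)$. Let $S$ equal $z_j$ on $[z_j-\epsilon,z_j+\epsilon]$. By Proposition \ref{prop:embed}, the sets $\{n\in\Cc:|w-z_j|\le\epsilon\}$ are disjoint traps.

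For (b), take $k=2$ and $\epsilon=1/100$, and identify $\mathbb R^2$ with $\mathbb C$. Put $z=w-\frac{1+\mathrm i}{2}$ and
\[
S(w)=\frac{1+\mathrm i}{2}+\frac{1+\mathrm i}{4}\cdot\frac{z}{\max(|z|,1/8)} .
\]
While $|z|\ge1/8$, Proposition \ref{prop:embed} gives
\[
\frac1p\,\frac{d|z|}{dt}\ge\frac14-|z|-\frac1{50},\qquad \frac{|z|}{p}\,\frac{d\arg z}{dt}\ge\frac14-\frac1{50}.
\]
Initially $|z|=1/\sqrt2$, so $|z|\ge1/5$ forever. Since $|z|$ is bounded, $\arg z\to\infty$. Thus $w_1$ is at least $0.7$, and at most $0.3$, at arbitrarily late times.
\end{proof}

\section{Conclusion}

For the overloaded funds studied here, the money on deposit obeys one linear equation, but it does not determine how many people are served. A nonincreasing request density, or a schedule with two amounts and all-or-nothing forfeiture, gives a unique long-run caseload. Three amounts are enough for the initial capital to change that caseload by any factor, and longer schedules can prevent it from settling at all.

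Our examples are designed rather than calibrated: they need exact relations among the amounts, and request rates that rise steeply with the amount. We do not know whether lock-in occurs for bail schedules used in practice, or with uniformly distributed poundage. We also do not know whether a larger initial capital can permanently reduce the number of people served.

\appendix
\section{Appendix}

\subsection{Proof of the Results in Section \ref{sec:fluid}}

Let $\bar E=E\cup\{\infty\}$ be the one-point compactification. Either $\mu$ has no atoms or $E$ is discrete. In both cases $L_n$ maps $C(\bar E)$ into itself, with $L_nh(\infty)=0$.

\subsubsection{Proof of Lemma \ref{lem:fast}}\label{app:fast}

\begin{proof}
\emph{Existence.} The drift of the frozen cash process is bounded, and it is at most $-\theta/2$ outside a compact set. Since the cash is nonnegative, the time-averaged laws eventually give that set a mass bounded away from zero. Any limit point of these laws on $\bar E$ is invariant. Its restriction to $E$, normalized, is an invariant probability.

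\emph{Uniqueness.} A $\psi$-irreducible chain has at most one invariant probability \cite[Chapter 10]{MT}, so it suffices to check irreducibility. In a schedule fund, donations can bring any balance to a large multiple of the greatest common divisor of the bail amounts. Such a number is a sum of bail amounts, so zero is reachable from every state.

In a monotone fund, fix $\epsilon>0$ with $\P(d_i>\epsilon)>0$. One donation can bring any balance to some $x>\epsilon$. A high convolution power of the request density is positive on $(0,x)$, and requests with total at most $x$ are all accepted. So every subset of $(0,\epsilon)$ of positive Lebesgue measure is reachable from every state.

\emph{Conservation.} Apply $\pi_n(L_nh)=0$ to $h(x)=x\wedge k$ and let $k\to\infty$. Since $|L_nh|\le\|\nu_n\|+\|\mu\|$, dominated convergence gives \eqref{eq:cons}.

\emph{Monotone funds.} Let $F_b$ be the distribution function of a request. After one request, a balance $x$ is below the level $z>0$ with probability $1$ if $x<z$, and with probability $F_b(x)-F_b(x-z)$ if $x\ge z$. This is nonincreasing in $x$, because the density is nonincreasing.

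Let $n\le n'$, and uniformize $L_n$ and $L_{n'}$ at a common rate, with kernels $P$ and $P'$. By the previous paragraph, $P$ is stochastically monotone. Since $\nu_n\le\nu_{n'}$, it is stochastically dominated by $P'$. The laws $\pi_{n'}P^k$ therefore decrease stochastically in $k$. Their weak limit is invariant for $P$, so it equals $\pi_n$. Thus $A(n)\le A(n')$, and \eqref{eq:cons} gives $\|A(n')-A(n)\|=r\|n'-n\|$. For a general pair we compare both with their minimum, as in \cite{CT}:
\[
\|A(n)-A(n')\|\le r\|n-n\wedge n'\|+r\|n'-n\wedge n'\|=r\|n-n'\|.
\]

\emph{Schedule funds.} The jumps are bounded. Hence, for small $\epsilon,\epsilon'>0$, the function $V(x)=e^{\epsilon x}$ satisfies $L_nV\le-\epsilon'V$ outside a finite set. For a $\psi$-irreducible aperiodic chain on a countable space, such a drift condition implies that $\pi_n(V)<\infty$ and that the powers of the kernel converge geometrically in operator norm on $\{h:\sup|h|/V<\infty\}$ \cite[Theorem 16.0.1]{MT}. We apply this to a lazy uniformization of $L_n$ and sum the series. The result is a bounded operator $G$ on that space with $L_nGh=\pi_n(h)-h$. It follows that
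\[
\pi_{n'}-\pi_n=\pi_{n'}(L_{n'}-L_n)G .
\]
The operator $L_{n'}-L_n$ is bounded and linear in $n'-n$. So $\pi_{n'}=\pi_n(I-(L_{n'}-L_n)G)^{-1}$ for $n'$ near $n$, and this is smooth in $n'$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:fluid}}\label{app:fluid}

Let $\mathcal G$ consist of the constant $1$, the identity, and a countable dense subset of $C_c(E)$. For $g\in\mathcal G$, put $\hat g(x)=\int_{b\le x}g\,d\mu$, which is continuous on $\bar E$. The processes
\begin{gather}
\langle n^\eta(t)-n^\eta(0),g\rangle-\int_0^t\big(\hat g(X^\eta(u))-\langle n^\eta(u),g\rangle\big)du,\label{eq:mg1}\\
\frac{g(X^\eta(t))-g(X^\eta(0))}{\eta}-\int_0^tL_{n^\eta(u)}g(X^\eta(u))\,du\label{eq:mg2}
\end{gather}
are martingales. We state the averaging argument path by path, because we will use it twice.

\begin{lemma}\label{lem:path}
Consider a sequence of sample paths with $\eta\to\infty$. Suppose that $X^\eta(0)/\eta\to m_0$ and that $\langle n^\eta(0),g\rangle\to\langle n_0,g\rangle$ for all $g\in\mathcal G$, where $n_0\in\K$. Suppose also that each of \eqref{eq:mg1} and \eqref{eq:mg2} tends to zero uniformly on $[0,T]$. Then the paths converge, in the uniform sense of Theorem \ref{thm:fluid}, to the fluid solution from $(m_0,n_0)$.
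\end{lemma}
\begin{proof}
Any subsequence has a further subsequence along which the measures $du\,\delta_{X^\eta(u)}(dx)$ converge on the compact space $[0,T]\times\bar E$, say to $du\,\varpi_u(dx)$. Define
\[
a_u(db)=\varpi_u[b,\infty]\,\mu(db),\qquad n(t)=e^{-t}n_0+\int_0^te^{u-t}a_u\,du\in\K .
\]
Solving the linear equation \eqref{eq:mg1} shows that $\langle n^\eta(t),g\rangle\to\langle n(t),g\rangle$ uniformly in $t$ for $g\in\mathcal G$. The identity function gives tightness, so this extends to every bounded continuous $g$. By \eqref{eq:mg2} for the identity, $X^\eta/\eta$ converges uniformly to
\[
m(t)=m_0+\int_0^t\big(\|\nu_{n(u)}\|-\|a_u\|\big)du\ \ge0 .
\]

Now let $h\in\mathcal G\cap C_c(E)$. The functions $b\mapsto\E\,h(x+(1-p_j)b)-h(x)$, indexed by $x$, are uniformly bounded and equicontinuous. Hence, for each $u$, $L_{n^\eta(u)}h\to L_{n(u)}h$ uniformly in $x$, and this convergence is bounded in $u$. The limit is jointly continuous on $[0,T]\times\bar E$. So \eqref{eq:mg2} gives $\varpi_u(L_{n(u)}h)=0$ for almost every $u$ and all such $h$. The restriction of $\varpi_u$ to $E$ is therefore invariant, and Lemma \ref{lem:fast} gives
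\[
\varpi_u=(1-\alpha_u)\pi_{n(u)}+\alpha_u\delta_\infty
\]
for some $\alpha_u\in[0,1]$. By \eqref{eq:cons},
\[
\dot m(u)=\alpha_u\big(\|\nu_{n(u)}\|-\|\mu\|\big)\le-\theta\alpha_u .
\]
Where $m>0$, the cash tends to infinity, so $\alpha_u=1$ almost everywhere. Once $m$ reaches zero, it stays there because it is nonnegative and nonincreasing, and then $\alpha_u=0$ almost everywhere. Thus $(m,n)$ is the fluid solution. As that solution is unique, the whole sequence converges.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fluid}]
The second moment assumptions show that \eqref{eq:mg1} and \eqref{eq:mg2} have expected quadratic variation $O(1/\eta)$ on $[0,T]$. By Doob's inequality and a diagonal argument, every subsequence has a further subsequence along which all of them tend to zero uniformly, almost surely. Lemma \ref{lem:path} now gives the result.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:persist}}\label{app:persist}

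\begin{proof}
Let $\mathcal D=[0,\delta]\times\Cc$. If $\delta>0$ is small, every fluid solution that starts in $\mathcal D$ satisfies $m=0$ and $\ell_i(n)\le\beta_i-\delta$ throughout $[1,2]$. This follows from the strict invariance of $\Cc$, compactness, continuous dependence on the initial state, and $\tau\le\delta/\theta$.

List the martingales \eqref{eq:mg1} and \eqref{eq:mg2} in a sequence. We claim that some $k$ has the following property. If $\eta\ge k$, a path of $(X^\eta/\eta,n^\eta)$ starts in $\mathcal D$, and its first $k$ martingales stay within $1/k$ of zero on $[0,2]$, then the path lies in $\mathcal D$ throughout $[1,2]$. Otherwise we could choose a violating path for each $k$ and pass to a subsequence with convergent initial states, contradicting Lemma \ref{lem:path}.

Stop the process if more than $3\lambda_b\eta$ requests arrive during $[0,2]$. This event has exponentially small probability. The stopped martingales have jumps of size $O(1/\eta)$, occurring at rate $O(\eta)$. By the exponential martingale inequality, each exceeds $1/k$ in absolute value with exponentially small probability. So there is $\gamma>0$ such that, for large $\eta$ and every initial state in $\mathcal D$, the process lies in $\mathcal D$ throughout $[1,2]$ with probability at least $1-e^{-2\gamma\eta}$.

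By Theorem \ref{thm:fluid}, the state at time $T+1$ lies in $\mathcal D$ with probability tending to one. The Markov property at times $T+1,T+2,\dots$ and a union bound over $e^{\gamma\eta}$ steps finish the proof.
\end{proof}

\subsection{Proof of the Results in Section \ref{sec:lock}}

\subsubsection{Proof of Lemma \ref{lem:cone}}\label{app:cone}

\begin{proof}
Apply $\pi_n(L_nh)=0$ to $h(x)=\lfloor x/b_3\rfloor$. No inflow lowers $h$, and a refund of $b_3$ raises it by one. An acceptance lowers it by at most one, and only when $x\ge b_3$. Therefore
\[
rn_3\le(\Gamma^5+\Gamma^6+\Gamma^7)\,\pi_n[b_3,\infty)\le(1+2/\Gamma)A_3(n),
\]
so that $\dot n_3\ge-(p+2/\Gamma)n_3$.

Put $s=t-\tau$ and $q=n_3(\tau)\le\Gamma^7$. Then $n_3(t)\ge qe^{-ps}e^{-2s/\Gamma}$. Since $n(\tau)$ is a multiple of $\mu$, we have $\|n(\tau)\|\le b_3q(1+2/\Gamma)$. By \eqref{eq:money},
\[
b_2n_2(t)\le\|n(t)\|-b_3n_3(t)\le W+2b_3\,qe^{-ps}\,\frac{1+s}{\Gamma}.
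\]
If $s\le\Gamma^{1/4}$, then $qe^{-ps}\le2n_3(t)$, and the right side is $O(\Gamma^{1/4})(1+n_3(t)/\Gamma)$. If $s>\Gamma^{1/4}$, the right side is $W+o(1)$, because $q\le\Gamma^7$. In both cases \eqref{eq:cone} holds for large $\Gamma$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:barrier}}\label{app:barrier}

\begin{proof}
Suppose that $A_1\le\xi_+$, and write $\pi=\pi_n$. By \eqref{eq:rates}, $A_j\le\Gamma^2A_1$ for each $j$. So \eqref{eq:cons} gives $\|n\|=O(\Gamma^2)$, and Lemma \ref{lem:payout} applies. We use it with $g=(-1,0,0)$:
\begin{equation}\label{eq:A1}
-A_1=\sum_{u<B}\pi(u)\sum_y\nu_n\{y\}\,\E_{u+y}\big[f(U)-f(u)-Y_1\big]+O(1/\Gamma).
\end{equation}

\emph{Step 1: if $y\in\{D,b_1,b_2,b_3\}$ and the payout has $Y_1=0$, then $U\le u$.}
Since $u+y<b_3+B$, the amount $b_3$ can be accepted only at the first step. In that case $U=u+y-b_3\le u$. Otherwise only $b_2$ is accepted, so $U\equiv u-v\pmod{b_2}$, where $v=c,\,c,\,0,\,c-1$ for the four values of $y$. If $u<v$, this residue lies in $[B,b_2)$, which is impossible because $U<B$. Hence $U=u-v$.

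\emph{Step 2: $\pi[c,B)\ge1/2$.}
Take $f=0$ in \eqref{eq:A1} and keep only the term $u=0$, $y=D$. This gives $\pi(0)\le\xi_++O(1/\Gamma)$.

Next take $f=1\{u>i\}$, where $0\le i\le c-2$. For $y\ne1$, the bracket in \eqref{eq:A1} is never positive, by Step 1. For $y=D$ and $u=i+1$, its mean is $-1+O(1/\Gamma)$. For $y=1$, it is at most $1\{u=i\}$. Since $\sigma\le2$, we obtain
\[
\pi(i+1)\le2\pi(i)+\xi_++O(1/\Gamma).
\]
By induction, $\pi(i)\le(2^{i+1}-1)\xi_++O(1/\Gamma)$ for $i<c$. Thus
\[
\pi[0,c)\le(2^{c+1}-c-2)\,\xi_++O(1/\Gamma).
\]
As $2^{c+1}\xi_+=1/2$ and $\pi[B,\infty)=O(\Gamma^{-3})$, the claim follows for large $\Gamma$.

\emph{Step 3: the balance of change.}
Take $f(u)=u$. The mean of $U-u-Y_1$ has the following upper bounds.
\begin{center}
\begin{tabular}{|c|l|}
\hline
inflow $y$ & upper bound\\ \hline\hline
$1$ & $1$\\ \hline
$D$ & $-1+O(\Gamma^{-1})$\\ \hline
$b_1$ & $-c\,1\{u\ge c\}+O(\Gamma^{-1})$\\ \hline
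$b_2$ & $O(\Gamma^{-1})$\\ \hline
$b_3$ & $-(c-1)\Gamma^{-1}1\{u\ge c\}+O(\Gamma^{-2})$\\ \hline
\end{tabular}
\end{center}
The first four rows come from the table of greedy payouts. For the last row, we condition on the first acceptance. If it is $b_3$, the bracket is zero. It is $b_1$ with probability $O(\Gamma^{-2})$. It is $b_2$ with probability $\Gamma^{-1}+O(\Gamma^{-2})$, and the rest of the payout is then greedy with probability $1-O(\Gamma^{-1})$. After $K$ acceptances of $b_2$ in total, the cash is $B+1+u$. If $u\ge c-1$, one more $b_2$ is accepted and the bracket is $1-c$. Otherwise $b_1$ is accepted, $U=u+1$, and the bracket is zero.

We insert these bounds in \eqref{eq:A1} and use Step 2:
\[
A_1\ge-\kappa+\frac{cr}{2}\,\xi_++\frac{(c-1)r}{2}\cdot\frac{n_3}{\Gamma}-O\Big(\frac{1+n_2+n_3/\Gamma}{\Gamma}\Big).
\]
Recall that $cr\ge4$ and $\kappa=\xi_+/2$. Together with \eqref{eq:cone}, this yields
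\[
A_1\ge\frac32\,\xi_++\frac{n_3}{\Gamma}-O(\Gamma^{-1/2})\Big(1+\frac{n_3}{\Gamma}\Big).
\]
For large $\Gamma$, the right side exceeds $\xi_+$. This contradicts our assumption.
\end{proof}

\subsection{Proof of the Results in Section \ref{sec:osc}}\label{app:embed}

\begin{proof}[Proof of Proposition \ref{prop:embed}]
Fix an integer $J>3/\epsilon$. We will choose $p$ small and then $\Gamma$ large. Set
\[
Q=\lceil p^{-2}\rceil,\qquad c=4Q^{k+1},\qquad B=2c-1,\qquad c_i=c-Q^i\quad(1\le i\le k).
\]
For $0\le u<B$, let $u_0,\dots,u_k$ be the lowest $k+1$ digits of $u$ in base $Q$, and define
\[
\hat w(u)=\frac{(u_1,\dots,u_k)}{\max(u_0,1)} .
\]

\emph{Step 1: the fund.}
Number the pairs $(i,j)$ with $1\le i\le k$ and $0\le j<J$ by $l=1,\dots,kJ$. For $0\le u<B$, put $y_{l,u}=(Q+4)\,c\,3^{lB+u}$. The bail amounts are:
\begin{itemize}
\item the amount $B$;
\item the amounts $\frac23y_{l,u}$ and $y_{l,u}+u$, for all $l$ and $u$;
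\item the \emph{ladder} $\{y_{l,u}+u+hc_i:0\le h\le Q\}$, whenever $l=(i,j)$ and $S_i(\hat w(u))\ge j/J$.
\end{itemize}
We call $h$ the height of a rung. Let $\B_i$ be the union of the ladders with step $c_i$. It is nonempty, because $j=0$ always qualifies. Any two amounts that are not in the same ladder differ by more than $B$.

The request rates are given by \eqref{eq:rates}. Donations of size $c$ have intensity $1$. For each $l$, \emph{large} donations of size $y_{l,B-1}$ have intensity $p/J$. Note that $\gcd(c,B)=1$.

Let $H(n)$ be the sum over all rungs of height times mass, and let $b_{\max}$ be the largest amount. Define
\[
\Cc=\{n\ge0:\ w_i\le2\text{ for all }i,\ \ H(n)\le5k/p,\ \ \|n\|\le W+2kb_{\max}\}.
\]
This compact set does not depend on $\Gamma$, and it lies in $\K$ for large $\Gamma$. Placing mass on bottom rungs shows that $w$ maps $\Cc$ onto $[0,2]^k$.

\emph{Step 2: greedy payouts from change $u$.}
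A donation $c$ leaves change $u+c$ if $u+c<B$. Otherwise it posts one bail $B$ and leaves $u+c-B$.

A refund from outside the ladders is posted again as the same amount and leaves $u$ unchanged. A refund at height $h$ of a ladder in $\B_i$ is posted $s=\min(\lfloor u/c_i\rfloor,Q-h)$ rungs higher in the same ladder. It leaves change $u-sc_i$, and $s\le2$.

For a large donation of type $l$, consider cash $y_{l,v}+u$ with $v>u$. The largest affordable amount is $\frac23y_{l,v}$, and posting it leaves $y_{l,v-1}+u$. Starting from $v=B-1$, the payout thus reaches $y_{l,u}+u$. It posts exactly that amount and leaves change zero.

These moves define a Markov chain on $\{0,\dots,B-1\}$ that is reset to zero at rate $kp$. It therefore has a unique stationary law $\bar\pi_n$. By Lemma \ref{lem:payout} with $g=0$, the law $\pi_n$ solves the balance equations of this chain up to $O(1/\Gamma)$. By compactness, $\pi_n\to\bar\pi_n$ uniformly on $\Cc$ as $\Gamma\to\infty$. Lemma \ref{lem:payout} with $f=0$ now gives, uniformly on $\Cc$,
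\begin{equation}\label{eq:wH}
\dot w_i=p\sum_u\bar\pi_n(u)\,S_i^J(\hat w(u))-pw_i+o(1),\qquad \dot H\le4k-pH+o(1).
\end{equation}
Here $S_i^J=J^{-1}\#\{0\le j<J:S_i\ge j/J\}$, so $|S_i^J-S_i|\le1/J<\epsilon/3$.

\emph{Step 3: the change estimates the caseload.}
The law $\bar\pi_n$ is that of the chain without resets, started at zero and observed at an independent exponential time of rate $kp$. Let $v_0=1$. For $i\ge1$, let $v_i$ be $r$ times the mass of $n$ on the rungs of $\B_i$ of height less than $Q$. On $\Cc$, we have $0\le v_i\le2$ and
\[
|v_i-w_i|\le2p+H/Q\le(2+5k)p .
\]

From a state $s<Q^{k+1}$, refunds do not move the chain, because $s<c_i$. It moves to $c+s$ at rate $1$. Since $c_i\le c+s<2c_i$, it then moves to $s+Q^i$ at rate $v_i$, for $i=0,\dots,k$. The case $i=0$ is a second donation $c$, followed by a bail $B$. Call these two moves a \emph{round} of type $i$.

The types of successive rounds are i.i.d., with probabilities proportional to $v_i$, and they are independent of the durations. As long as fewer than $Q$ rounds are complete, the digit $u_i$ counts the completed rounds of type $i$. This also holds in the middle of a round, since $c$ is a multiple of $Q^{k+1}$.

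Extend the first $Q$ rounds to an infinite i.i.d.\ sequence, and let $Z$ be the number completed by the exponential time. Each of the two moves has rate at least one, and the first has rate exactly one. Hence $\P(Z\ge z)=q^z$, where
\[
(1+kp)^{-2}\le q\le(1+kp)^{-1}.
\]
It follows that $\P(p^{-1/2}\le Z<Q)\to1$ as $p\to0$. Type $0$ has probability at least $1/(1+2k)$. So Chebyshev's inequality, conditionally on $Z$, shows that $\hat w-(v_1,\dots,v_k)\to0$ in $\bar\pi_n$-probability, uniformly over $n\in\Cc$. The function $S$ is bounded, and it is uniformly continuous on $[0,3]^k$. Thus, for all small $p$,
\[
\Big|\sum_u\bar\pi_n(u)\,S_i(\hat w(u))-S_i(w)\Big|<\epsilon/3\qquad\text{on }\Cc .
\]

\emph{Step 4: conclusion.}
Fix such a $p$, and take $\Gamma$ so large that the errors in \eqref{eq:wH} are below $p\epsilon/3$. This gives the claimed bound on $\dot w_i$. That bound implies $\dot w_i<0$ when $w_i=2$. By \eqref{eq:wH}, $\dot H<0$ when $H=5k/p$. The remaining face is covered by \eqref{eq:money}. Hence $\Cc$ is a trap.
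\end{proof}

\end{document}
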